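# Stable Outcomes and the Comparison of Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical work with Bayes stable equilibrium starts from a baseline information structure, which lists what the players are sure to observe. We ask when one baseline is tighter than another, meaning that its predictions are a subset of the other's in every finite game. For Bayes correlated equilibrium the answer is individual sufficiency. We show that this answer carries over when the first baseline has full support and there are at least twice as many states as it has signal profiles. It nevertheless fails for some pair of full-support baselines on every state space with two or more states. With two states, a baseline is tighter than a public signal if and only if the players, guessing the state separately, can be unanimously right as often as an observer of that signal, for every weighting of the states. Finally, consider private-value games in which each player's shock has an independent component that the baselines do not reveal. Two baselines then always give the same identified set if and only if they induce the same distribution of states and belief hierarchies. One unobserved coin flip per player is enough.

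## 1 Introduction

A firm that can see where its rivals operate does not have to forecast their decisions. Koh (2023) builds an empirical framework on this observation. In a *Bayes stable equilibrium*, each player observes her own signal and the whole action profile, and still does not wish to move. The analyst specifies only a *baseline* information structure, which records the least that the players know.

The choice of baseline matters. In Koh's study of McDonald's and Burger King, one baseline produces an uninformative identified set, a second produces an informative one, and a third is rejected. Koh establishes two general facts about this choice. Adding signals to a baseline weakly shrinks the set of predictions. And if every player knows her own payoff shock, telling her the shocks of the others changes nothing. The second fact suggests that stable outcomes may depend very little on what players believe about each other.

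We ask which features of a baseline do matter. Call one baseline *tighter* than another if its predictions are a subset of the other's in every game. For Bayes correlated equilibrium, Bergemann and Morris (2016) characterize the corresponding order by *individual sufficiency*, a many-player version of Blackwell's order. Their proof uses games in which players privately report their beliefs. That device is unavailable here, because a report is an action and everyone sees it.

Our first two results concern general payoffs. Individual sufficiency always makes a baseline tighter. It is also necessary when that baseline has full support and states outnumber signals by a margin that we specify (Theorem 1). Some margin is needed: on every state space with at least two states, there is a full-support baseline that is tighter than another without being individually sufficient for it (Theorem 2).

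Our third result identifies the order exactly when there are two states and the second baseline is a public signal (Theorem 3). The criterion is how often the players can be *unanimously* right about the state without communicating. For example, two conditionally independent private signals of accuracy 0.9 are tighter than a symmetric public signal of accuracy 0.81, and 0.81 is the best possible number. Under Bayes correlated equilibrium they are not tighter than any informative public signal.

Our last result concerns private-value games, the class used in estimation. Suppose that each player either knows her own shock or faces an independent residual shock that the baselines do not reveal. Signals of the first kind of player are irrelevant. Among players of the second kind, *every* order of belief matters in some model, even if each residual shock is a single coin flip (Theorem 4). Koh's irrelevance result is the case in which there are no players of the second kind.

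These comparisons range over all finite action sets. Two baselines that differ in our sense may still agree within a particular parametric family.

### Related Literature

Our work extends the comparison of experiments (Blackwell, 1953) to a new solution concept. The closest result is Theorem 2 of Bergemann and Morris (2016). Related orders appear in Lehrer, Rosenberg, and Shmaya (2010, 2013). Han, Kaido, and Magnolfi (2026) use individual sufficiency to test hypotheses about information under Bayes correlated equilibrium. For Bayes stable equilibrium, we know of no earlier necessary condition, and of no sufficient condition beyond Corollary 2 and Theorem 2 of Koh (2023) and their consequences.

A second literature shows that public messages can imitate private ones when players hold keys with which to decode them (Lehrer and Sorin, 1997; Kuwahara, Mikami, and Yamamoto, 2026). There the game is fixed and players do not observe each other's actions before choosing. We vary the game, and the action profile itself is public.

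We borrow several techniques. The use of team problems to compare information structures follows Lehrer, Rosenberg, and Shmaya (2010). The idea that values of games can separate belief hierarchies goes back at least to Gossner and Mertens (2001). The proof of Theorem 2 uses the functional representation lemma (El Gamal and Kim, 2011) and a maximal-volume basis, as in Awerbuch and Kleinberg (2008). The proof of Theorem 3 uses a flow argument of the kind applied to reduced-form auctions by Che, Kim, and Mierendorff (2013).

Section 2 describes the model. Section 3 compares baselines in general games, and Section 4 turns to identified sets. Section 5 concludes. Appendix A contains the proofs.

*Notation.* All sets of states, signals, and actions are finite. We write $P$ and $\mathbb E$ for probability and expectation under an information structure $S$, and use primes for a second structure $S'$. Statements about conditional probabilities apply whenever the conditioning event has positive probability.

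## 2 Model

### 2.1 Bayes Stable Equilibrium

There are $I\ge2$ players. Fix a set of states $\mathcal E$ and a full-support prior $\psi$. A *basic game* $G$ specifies action sets $\mathcal A_i$ and payoffs $u_i:\mathcal A\times\mathcal E\to\mathbb R$. An *information structure* $S=\langle(\mathcal T_i)_i,\pi\rangle$ specifies signal sets and a signal distribution $\pi:\mathcal E\to\Delta(\mathcal T)$. We discard individual signals that have probability zero. We say that $S$ has *full support* if $\pi_{t|\varepsilon}>0$ for all $t$ and $\varepsilon$.

**Definition 1** (Koh, 2023). A decision rule $\sigma:\mathcal E\times\mathcal T\to\Delta(\mathcal A)$ is a *Bayes stable equilibrium* of $(G,S)$ if
$$
\sum_{\varepsilon,t_{-i}}\psi_\varepsilon\,\pi_{t|\varepsilon}\,\sigma_{a|\varepsilon,t}\,\big[u_i(a,\varepsilon)-u_i(a_i',a_{-i},\varepsilon)\big]\ge0,\qquad\forall i,\,t_i,\,a,\,a_i'.\tag{1}
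$$

We think of $a$ as a public recommendation by a mediator who observes $(\varepsilon,t)$. Condition (1) puts player $i$'s posterior given $(a,t_i)$ in the convex set of beliefs at which $a_i$ is a best response to $a_{-i}$. Let $\mathcal P_a(G,S)$ be the set of action distributions that arise in Bayes stable equilibria.

**Example 1** (Entry with a residual shock). Two firms choose $a_i\in\{0,1\}$ and earn
$$
u_1=a_1\left(1+\tfrac w4-a_2+\omega_1\right),\qquad u_2=a_2\,(\nu_2-a_1).
$$
The shocks $\omega_1\in\{-w,w\}$ and $\nu_2\in\{\frac12,\frac32\}$ are uniform and independent, and $w>0$. Firm 2 observes $\nu_2$, and neither firm observes $\omega_1$. Does it matter whether firm 1 observes $\nu_2$, which does not enter its payoff?

Suppose that it does not observe $\nu_2$. Recommend $(1,0)$ when $(\omega_1,\nu_2)=(w,\frac12)$, and $(0,1)$ otherwise. At $(0,1)$, firm 1 expects $w/4-w/3<0$ from entering, and the other constraints are immediate. So the distribution that puts probability $3/4$ on $(0,1)$ and $1/4$ on $(1,0)$ is stable.

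Now suppose that firm 1 observes $\nu_2$. When $\nu_2=\frac32$, firm 2 must be in the market, so the same distribution requires $(0,1)$ with certainty. Firm 1 then learns nothing about $\omega_1$ and expects $w/4>0$ from entering. The distribution is no longer stable, however small $w$ is. ∎

### 2.2 Comparing Baselines

**Definition 2** (Tighter baseline). $S$ is *tighter* than $S'$ if $\mathcal P_a(G,S)\subseteq\mathcal P_a(G,S')$ for every basic game $G$.

One could instead require inclusion of the joint distributions of states and actions. All our results hold for that definition too. Our sufficiency proofs preserve the joint distribution, and our necessity proofs use only the actions.

**Definition 3** (Bergemann and Morris, 2016). $S$ is *individually sufficient* for $S'$ if there is a joint distribution of $(\varepsilon,t,t')$, with marginals $P$ and $P'$, such that
$$
\Pr(t_i'\mid\varepsilon,t)=\kappa_i(t_i'\mid t_i)\tag{2}
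$$
for every player $i$ and some stochastic matrix $\kappa_i$.

Bergemann and Morris prove that this holds if and only if, in every basic game, each Bayes correlated equilibrium distribution of states and actions under $S$ is also one under $S'$. One direction transfers directly.

**Proposition 1.** *If $S$ is individually sufficient for $S'$, then $S$ is tighter than $S'$.*

## 3 Comparison in General Games

### 3.1 When States Outnumber Signals

View $\pi$ as a matrix indexed by states and signal profiles. Then $|\mathcal E|-\operatorname{rank}\pi$ is the dimension of the space of bets on the state that are fair conditional on every signal profile.

**Theorem 1** (Necessity of individual sufficiency). *Suppose that $S$ has full support and*
$$
|\mathcal E|-\operatorname{rank}\pi\ \ge\ \min\Big\{|\mathcal T|-1,\ \sum_i\big(|\mathcal T_i'|-1\big)\Big\}.\tag{3}
$$
*Then $S$ is tighter than $S'$ if and only if it is individually sufficient for $S'$. In particular, if $S$ has full support and $|\mathcal E|\ge2|\mathcal T|-1$, the equivalence holds for every $S'$.*

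In the proof, the mediator usually announces the whole signal profile but occasionally stays silent. The chance of silence is correlated with some fair bets, so each announcement moves the value of those bets by an amount that we choose. Under $S'$, these movements must average to zero for each signal of each player. This gives linear restrictions on how $t'$ is related to $t$, and enough such restrictions force (2).

### 3.2 Failure on Every State Space

Condition (3) asks for more fair bets as the signal sets grow. No fixed number of them is enough.

**Theorem 2** (Failure of necessity). *Let $|\mathcal E|=k\ge2$, and let $\mathcal E_0$ be a nonempty proper subset of $\mathcal E$. There are full-support information structures $S$ and $S'$ such that:*

1. *both signal distributions depend on the state only through whether $\varepsilon\in\mathcal E_0$;*
2. *$\sum_i(|\mathcal T_i'|-1)=6k^2+2$;*
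3. *$S$ is tighter than $S'$, but is not individually sufficient for $S'$.*

Thus the two solution concepts order baselines differently on every nontrivial state space. Since $\operatorname{rank}\pi=2$ here, the number of fair bets needed in Theorem 1 grows at least like the square root of the number of signals in $S'$.

In the construction, player 2 has the same signal in both structures, and player 1 has a signal about player 2's signal. In any equilibrium, the mediator could also give player 1 a list of $k$ candidates for player 2's signal without changing her belief about the state. A dimension count shows that, for a suitable $S$, every such list carries useful extra information. The mediator uses it to simulate a signal that is not a garbling of the original one.

### 3.3 Private and Public Signals

Let $\mathcal E=\{0,1\}$. Suppose that each player guesses the state by a rule $d_i:\mathcal T_i\to\{0,1\}$. For weights $c=(c_0,c_1)\ge0$, define the *unanimity value*
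$$
W_S(c)=\max_{d_1,\dots,d_I}\ \sum_{\varepsilon\in\{0,1\}}c_\varepsilon\,P\big(d_i(t_i)=\varepsilon\text{ for all }i\mid\varepsilon\big).
$$
An information structure $R$ is *public* if all players receive the same signal $r$. In that case $W_R(c)$ is the value of guessing for a single observer of $r$.

**Theorem 3** (Unanimity criterion). *Let $\mathcal E=\{0,1\}$, let $S$ be any information structure, and let $R$ be public. Then $S$ is tighter than $R$ if and only if $W_S(c)\ge W_R(c)$ for all $c\ge0$.*

**Corollary 1.** *With two states, $S$ is tighter than some informative public structure if and only if $W_S(1,1)>1$.*

In words, the players must be able to be unanimously right more than half the time when the two states are weighted equally.

Individual sufficiency is far more demanding. If $S$ has full support and $R$ is public, (2) requires $\kappa_1(r|t_1)=\kappa_2(r|t_2)$ for all $t_1$ and $t_2$. So $R$ must be uninformative, however accurate the private signals are.

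**Example 2** (Conditionally independent signals). Let each player receive a conditionally independent binary signal that matches the state with probability $q\in(\frac12,1)$. If some player's guess is constant, unanimity is possible on only one state. Otherwise, the probability of being unanimously right is at most $q^I$ in each state, and following the signals attains this bound. Hence
$$
W_S(c)=\max\{c_0,\ c_1,\ (c_0+c_1)q^I\}.
$$
It follows that $S$ is tighter than a symmetric binary public signal of accuracy $q'>\frac12$ if and only if $q'\le q^I$. ∎

## 4 Econometric Model and Identification

### 4.1 Setup

We now restrict attention to private values: $\varepsilon=(\varepsilon_1,\dots,\varepsilon_I)$, and $u_i$ depends on the state only through $\varepsilon_i$. A *model* is a family $(G^\theta)_{\theta\in\Theta}$ of such games. Given observed choice probabilities $\phi$, the identified set is
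$$
\Theta_I(S)=\{\theta\in\Theta:\ \phi\in\mathcal P_a(G^\theta,S)\}.
$$
We suppress covariates. The inclusion $\Theta_I(S)\subseteq\Theta_I(S')$ holds for every model and every $\phi$ exactly when Definition 2 holds over private-value games.

**Assumption 1** (Residual shocks).

1. Each shock has the form $\varepsilon_i=(\nu_i,\omega_i)$, where $\nu=(\nu_i)_i,\ \omega_1,\dots,\omega_I$ are mutually independent.
2. Under both $S$ and $S'$, the signal distribution depends on the state only through $\nu$.
3. Each player is either *uncertain*, meaning that $\omega_i$ takes $k_i\ge2$ values, or *informed*, meaning that $\omega_i$ is constant and her signal reveals $\nu_i$ under both structures.

Let $U$ be the set of uncertain players. Let $S_U$ be the structure obtained from $S$ by deleting the informed players' signals.

**Definition 4** (Belief equivalence). Two structures are *belief equivalent* if their signals can be given labels $x_i(t_i)$ and $x_i'(t_i')$ such that:

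1. $(\varepsilon,x)$ and $(\varepsilon,x')$ have the same distribution;
2. in each structure, a player's signal is independent of the state and the other players' labels, conditional on her own label.

This is the usual way of saying that two finite structures induce the same joint distribution of states and belief hierarchies (Mertens and Zamir, 1985). The hierarchies themselves can serve as the labels.

### 4.2 Relationship Between Identified Sets

**Theorem 4** (Comparison of identified sets). *Suppose Assumption 1 holds.*

1. *If $S_U$ is individually sufficient for $S_U'$, then $\Theta_I(S)\subseteq\Theta_I(S')$ for every private-value model and every $\phi$. The converse holds if $k_i\ge|\mathcal T_i'|$ for every $i\in U$.*
2. *$\Theta_I(S)=\Theta_I(S')$ for every private-value model and every $\phi$ if and only if $S_U$ and $S_U'$ are belief equivalent.*

When $U$ is empty, Theorem 4.2 recovers Koh's result that observing one's own shock and observing all shocks give the same identified set. When every player is uncertain, no change in the distribution of states and belief hierarchies is harmless in all models.

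The two parts need different amounts of uncertainty. A coin flip per player is enough for part 2. In part 1, the bound on $k_i$ cannot be replaced by a constant. To see this, apply Theorem 2 with every player uncertain and with $\mathcal E_0$ determined by $\nu$.

**Example 1** (Continued). Firm 2 is informed and firm 1 is uncertain. This mirrors Koh's preferred baseline, in which McDonald's observes its shock and Burger King observes nothing. By Theorem 4, further signals about $\nu$ given to firm 2 never affect the identified set. Any informative signal about $\nu$ given to firm 1 affects it in some model, even if the signal concerns only the rival's payoff. ∎

## 5 Conclusion

Observing the opponents' actions removes the need to forecast them, but it does not make beliefs about the opponents irrelevant. A player who is unsure of her own payoff uses those beliefs to interpret what she sees. With independent residual shocks, stable outcomes depend on the entire belief hierarchy. With a full-support baseline and enough states, they order baselines exactly as Bayes correlated equilibrium does. With few states, the order is different.

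Several questions remain. We have not given a simple criterion covering every pair of baselines on every state space. We do not know where, between the square-root and linear rates, the margin in (3) lies. We also do not know whether Theorem 4.2 extends to players whose uncertainty has no independent component. Finally, it would be useful to characterize the order within binary-action entry games.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $\sigma$ be an equilibrium under $S$. Draw $(\varepsilon,t,t')$ as in Definition 3. Then draw $a$ from $\sigma(\cdot|\varepsilon,t)$, independently of $t'$ given $(\varepsilon,t)$. By (2),
$$
\Pr(\varepsilon,a,t_i')=\sum_{t_i}\kappa_i(t_i'|t_i)\Pr(\varepsilon,a,t_i).
$$
Each inequality in (1) for $t_i'$ is therefore a nonnegative combination of the inequalities for the signals $t_i$. So the conditional distribution of $a$ given $(\varepsilon,t')$ is an equilibrium under $S'$, with the same distribution of $(\varepsilon,a)$. □

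### A.2 Three Lemmas

Throughout this subsection, $S$ is tighter than $S'$ in one of two senses. Either the comparison is over all games, and $\varepsilon_i$ stands for the whole state. Or it is over private-value games, and $\varepsilon_i$ is player $i$'s shock.

**Lemma 1** (Public tests). *Let $m$ be a finite-valued message drawn conditional on $(\varepsilon,t)$ under $S$. For each $i$ and $m$, let $F_{i,m}$ be a finite set of functions of $\varepsilon_i$. Suppose that*
$$
\mathbb E[f(\varepsilon_i)\mid m,t_i]=0,\qquad\forall i,\ m,\ t_i,\ f\in F_{i,m}.\tag{4}
$$
*Then a message with the same marginal distribution can be drawn under $S'$ so that (4) holds with $t_i'$ in place of $t_i$.*

*Proof.* Give player $i$ one action for each message $m$, which pays zero. For each $m$ and $f\in F_{i,m}$, give her two further actions. They pay $f(\varepsilon_i)$ and $-f(\varepsilon_i)$, respectively, if all other players choose $m$, and zero otherwise.

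A decision rule that recommends only profiles $(m,\dots,m)$ is an equilibrium if and only if (4) holds. The given message defines such an equilibrium under $S$. Hence there is an equilibrium under $S'$ with the same action distribution, and it too recommends only such profiles. □

By taking indicator functions minus constants, we can use Lemma 1 to prescribe a player's posterior about $\varepsilon_i$.

Now let $y$ be a function of $(\varepsilon,t)$ that determines $t$. Let $\mathcal Q$ be the compact convex set of distributions $Q$ of $(\varepsilon,t',y)$ such that

- (Q1) $(\varepsilon,t')$ is distributed as under $S'$, and $y$ is distributed as under $S$;
- (Q2) $Q(\varepsilon_i,y,t_i')=P(\varepsilon_i|y)\,Q(y,t_i')$ for every $i$.

**Lemma 2** (Occasional silence). *Let $z_i$ be a finite, possibly empty, vector of functions of $\varepsilon_i$. Let $\zeta$ be a real function of $(\varepsilon,y)$, and put $\gamma_i(y)=\mathbb E[z_i\zeta|y]$. Suppose that $\mathbb E[\zeta|y]=0$, and that $\mathbb E[z_i|y]=0$ and $\mathbb E[\gamma_i|t_i]=0$ for all $i$. Then some $Q\in\mathcal Q$ satisfies*
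$$
\mathbb E_Q[\gamma_i(y)\mid t_i']=0,\qquad\forall i,\ t_i'.\tag{5}
$$

*Proof.* Rescale $\zeta$ so that $|\zeta|\le1$. Since $y$ determines $t_i$, we have $\mathbb E[z_i|t_i]=0$. Lemma 1 with a constant message gives $\mathbb E'[z_i|t_i']=0$.

Fix $\eta\in(0,\frac12)$. Under $S$, send a blank message $*$ with probability $\eta(1-\zeta)$, and otherwise announce $y$. The announcement $y$ has probability $(1-\eta)P(y)$. After it, every player has the posterior
$$
\mu_y^\eta(\varepsilon)=P(\varepsilon|y)\Big(1+\frac\eta{1-\eta}\,\zeta(\varepsilon,y)\Big),
$$
under which $z_i$ has mean $\frac\eta{1-\eta}\gamma_i(y)$. After the blank message, player $i$ assigns mean zero to $z_i$, because
$$
\mathbb E[z_i\mathbf 1\{m=*\}\mid t_i]=\eta\,\mathbb E[z_i|t_i]-\eta\,\mathbb E[\gamma_i|t_i]=0.
$$

Lemma 1 gives a distribution $Q^\eta$ of $(\varepsilon,t',m)$ with the same message probabilities. Under $Q^\eta$, player $i$'s posterior about $\varepsilon_i$ after $y$ is the marginal of $\mu_y^\eta$, and her mean of $z_i$ after $*$ is zero. Summing over messages, for each $s\in\mathcal T_i'$,
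$$
0=\mathbb E'[z_i\mathbf 1\{t_i'=s\}]=\frac\eta{1-\eta}\sum_yQ^\eta(m=y,\ t_i'=s)\,\gamma_i(y).
$$
The last sum therefore vanishes for every $\eta$. Any limit point of $Q^\eta$ as $\eta\to0$ puts no mass on $*$ and satisfies (Q1), (Q2), and (5). □

Taking $\zeta=0$ and empty vectors shows that $\mathcal Q$ is nonempty. Let $\Gamma_i$ be the space of real functions $g(y)$ with $\mathbb E[g|t_i]=0$.

**Lemma 3** (Separation). *Let $U$ be a set of players. Suppose that, for every choice of vectors $\gamma_i\in\Gamma_i^{|\mathcal T_i'|-1}$, $i\in U$, some $Q\in\mathcal Q$ satisfies (5) for all $i\in U$. Then there is a $Q\in\mathcal Q$ such that, for all $i\in U$, $Q(t_i'|y)$ depends on $y$ only through $t_i$.*

*Proof.* Omit one signal from each $\mathcal T_i'$. For $i\in U$ and each remaining signal $s$, let $h_{i,s}^Q$ be the orthogonal projection of the function $y\mapsto Q(t_i'=s|y)$ onto $\Gamma_i$ in $L^2(P)$. The orthogonal complement of $\Gamma_i$ consists of the functions of $t_i$, and the conditional probabilities sum to one. It is therefore enough to find $Q\in\mathcal Q$ with $h^Q=0$.

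The marginal of $y$ is fixed, so $h^Q$ is linear in $Q$, and its range over $\mathcal Q$ is compact and convex. If the range omits zero, there are $g_{i,s}\in\Gamma_i$ with
$$
\sum_{i,s}\mathbb E_Q\big[g_{i,s}(y)\mathbf 1\{t_i'=s\}\big]>0,\qquad\forall Q\in\mathcal Q.
$$
This contradicts the hypothesis for $\gamma_i=(g_{i,s})_s$. □

### A.3 Proof of Theorem 1

Proposition 1 gives one direction. For the other, take $y=t$ and let $U$ contain all players. We verify the hypothesis of Lemma 3.

Fix vectors $\gamma_i\in\Gamma_i^{|\mathcal T_i'|-1}$. Their components are mean-zero functions of $t$. They therefore span a space whose dimension $d$ is at most the right side of (3). If $d=0$, any $Q\in\mathcal Q$ will do. Otherwise, let $\bar\gamma$ be a column vector listing a basis of this space, and write $\gamma_i=A_i\bar\gamma$.

By (3), there is a vector $\bar z$ of $d$ linearly independent functions of the state with $\mathbb E[\bar z|t]=0$ for all $t$. By full support, $\mathbb E[\bar z\bar z^\top|t]$ is invertible. Set
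$$
z_i=A_i\bar z,\qquad \zeta=\bar z^\top\,\mathbb E[\bar z\bar z^\top|t]^{-1}\,\bar\gamma(t).
$$
Then $\mathbb E[\zeta|t]=0$ and $\mathbb E[z_i\zeta|t]=\gamma_i(t)$, so Lemma 2 gives (5).

Lemma 3 now yields $Q\in\mathcal Q$ with $Q(t_i'|t)=\kappa_i(t_i'|t_i)$. By (Q1) and (Q2),
$$
Q(\varepsilon,t,t_i')=P(\varepsilon,t)\,\kappa_i(t_i'|t_i),
$$
which is individual sufficiency. The last statement follows from $\operatorname{rank}\pi\le|\mathcal T|$. □

### A.4 Proof of Theorem 2

Put $d=2k^2+1$, $N=2d$, and $n=d+1$. Player 2's signal will be $e\in\{1,\dots,N\}$.

An *experiment* about $e$ is a finite list of nonnegative vectors $b_t\in\mathbb R^N$ that sum to the vector of ones $\mathbf 1$. Its *garblings* are the lists $\big(\sum_t\kappa(s|t)b_t\big)_s$ with $\kappa$ stochastic. Define $J:\mathbb R^N\to\mathbb R^{\mathcal E\times\{1,\dots,N\}}$ by $(Jb)(\varepsilon,e)=b(e)$. Call a vector in the latter space *sparse* if it has at most $k$ nonzero coordinates.

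**Lemma 4.** *There are strictly positive vectors $b_1,\dots,b_d$, spanning a $d$-dimensional subspace $H\subset\mathbb R^N$, and a constant $c_*>0$ with the following property. Suppose that each $Jb_t$ is written as a sum of at most $kN$ sparse vectors, and let $(v_j)$ list all the summands. Then there are $\rho_j\in[-1,1]$ and $\xi\in\mathbb R^N$ such that*
$$
\sum_j\rho_jv_j=J\xi,\qquad\operatorname{dist}(\xi,H)\ge c_*.
$$

*Proof.* For a linearly independent list $w$ of sparse vectors, define the possibly degenerate ellipsoid
$$
K(w)=\Big\{\xi:\ J\xi=\sum_l\rho_lw_l\ \text{ for some }\rho\text{ with }\|\rho\|_2\le1\Big\}.
$$
When its $d$th longest semi-axis is strictly longer than the next, let $\Phi(w)$ be the span of its $d$ longest axes.

A list has at most $kN$ members, so the lists form finitely many semialgebraic sets of dimension at most $k^2N$. The map $\Phi$ is semialgebraic, with subspaces represented by their orthogonal projections. Taking semialgebraic images and closures does not increase dimension (Bochnak, Coste, and Roy, 1998, Section 2.8). So the closure of the range of $\Phi$ has dimension at most $k^2N=2k^2d<d^2$.

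The $d$-dimensional subspaces of $\mathbb R^N$ form a manifold of dimension $d^2$. Those containing a strictly positive vector form a nonempty open subset. Choose $H$ in this subset and outside the closure of the range of $\Phi$. Choose a strictly positive basis $b_1,\dots,b_d$ of $H$.

Suppose that no $c_*$ works. Then for each $\tau>0$ there is a decomposition for which every attainable $\xi$ lies within $\tau$ of $H$. Among the $v_j$, choose a basis $w$ of their span that has maximal volume. By Cramer's rule, each $v_j$ has coordinates in $[-1,1]$ in this basis. Thus the coordinates of $Jb_t$ are at most $kN$ in absolute value, and $\pm b_t/(kN)^{3/2}\in K(w)$.

It follows that $K(w)$ contains the ball of $H$ centered at zero of some radius $r_0>0$ that does not depend on $\tau$. It also lies within $\tau$ of $H$. By the min-max principle, $d$ of its semi-axes have length at least $r_0$, and the others have length at most $\tau$. Unit vectors along the long axes lie within $\tau/r_0$ of $H$. Hence $\Phi(w)\to H$ as $\tau\to0$, contrary to the choice of $H$. □

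**Lemma 5.** *There are strictly positive experiments $B=(b_t)_t$ and $B'=(b_s')_{s=1}^n$ such that $B'$ is not a garbling of $B$, but the following holds. Suppose that each $Jb_t$ is written as a finite sum of nonnegative sparse vectors, and let $(v_j)$ list all the summands. Then there is a stochastic matrix $\kappa$ with $\sum_j\kappa(s|j)v_j=Jb_s'$ for all $s$.*

*Proof. Step 1: construction of $B$.* Take $H$ and $b_1,\dots,b_d$ from Lemma 4. Let $f_1,\dots,f_d$ be a basis of the linear functionals that vanish on $H$, and put $f_n=-\sum_{s\le d}f_s$. We view $f_s$ as the payoff from decision $s$. The map $\xi\mapsto(f_s(\xi))_s$ has kernel $H$ and is onto the zero-sum vectors in $\mathbb R^n$. Thus all decisions tie exactly on $H$.

For $s\ne s'$, let $H_{ss'}$ be the hyperplane $\{f_s=f_{s'}\}$. The strictly positive vectors at which exactly $s$ and $s'$ are optimal form a relatively open subset of $H_{ss'}$. This subset is nonempty, as one sees by perturbing $b_1$. Choose a basis of $H_{ss'}$ from it.

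List $b_1,\dots,b_d$ together with all these bases. Multiply the listed vectors by a common small positive number, so that their sum is strictly below $\mathbf 1$, and append the remainder. This is $B$. Lemma 4 continues to hold, with a rescaled $c_*$.

*Step 2: construction of $B'$.* For a list $Y=(Y_s)_{s=1}^n$ of vectors, put $\Lambda(Y)=\sum_sf_s(Y_s)$. Every garbling of $B$ with $n$ outcomes satisfies $\Lambda\le V:=\sum_t\max_sf_s(b_t)$. The garbling $Y^*$ that randomizes uniformly over the optimal decisions attains $V$, and it is strictly positive.

We claim that every $Y$ close enough to $Y^*$ with $\sum_sY_s=\mathbf 1$ and $\Lambda(Y)=V$ is a garbling of $B$. At each basis vector of $H_{ss'}$, we can shift a little probability between $s$ and $s'$ in either direction. Let $\mathcal D$ be the span of the resulting changes in $Y$.

If a functional $Y\mapsto\sum_sF_s(Y_s)$ vanishes on $\mathcal D$, then $F_s-F_{s'}=\lambda_{ss'}(f_s-f_{s'})$ for some scalars $\lambda_{ss'}$. For distinct $s,s',s''$, the functionals $f_s-f_{s'}$ and $f_{s'}-f_{s''}$ are linearly independent. Adding the identities for the two pairs therefore gives $\lambda_{ss'}=\lambda_{s's''}=\lambda_{ss''}$. So all these scalars equal some $\lambda$, and $F_s=\lambda f_s+F_0$. Conversely, all such functionals vanish on $\mathcal D$. Thus $\mathcal D=\{Y:\sum_sY_s=0,\ \Lambda(Y)=0\}$, which proves the claim.

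Fix $Y^0$ with $\sum_sY_s^0=0$ and $\Lambda(Y^0)=1$. Set $B'=Y^*+\delta Y^0$ for a small $\delta>0$. This is a strictly positive experiment. It is not a garbling of $B$, because $\Lambda(B')=V+\delta$.

*Step 3: decompositions with at most $kN$ summands for each $t$.* Take $\rho$ and $\xi$ from Lemma 4. Let $s^+$ maximize $f_s(\xi)$, and let $s^-$ minimize it. Garble each summand of $Jb_t$ with the probabilities that $Y^*$ uses at $b_t$, with one change. For each summand $v_j$ of $Jb_1,\dots,Jb_d$, where these probabilities all equal $1/n$, shift $\rho_j/n$ from $s^-$ to $s^+$.

The result is $(JY_s^1)_s$ for an experiment $Y^1$ with
$$
\Lambda(Y^1)=V+g,\qquad g=\frac{f_{s^+}(\xi)-f_{s^-}(\xi)}n.
$$
Since $\operatorname{dist}(\xi,H)\ge c_*$, we have $g\ge g_0$ for a constant $g_0>0$ that does not depend on the decomposition.

Put $\lambda=\delta/g$ and $Y^2=(B'-\lambda Y^1)/(1-\lambda)$. Then $\sum_sY_s^2=\mathbf 1$ and $\Lambda(Y^2)=V$. Also $Y^2\to Y^*$ as $\delta\to0$, uniformly over decompositions, because $\lambda\le\delta/g_0$ and the entries of $Y^1$ lie in $[0,1]$. Fix $\delta$ small enough that $\lambda<1$ and the claim in Step 2 always applies. Then $Y^2$ is a garbling of $B$, so $(JY_s^2)_s$ is a garbling of $(v_j)$. Mixing the two garblings gives $(Jb_s')_s$.

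*Step 4: arbitrary decompositions.* Discard zero summands. Consider the nonnegative weights $(\alpha_j)$ for which the weighted summands of each $Jb_t$ still add up to $Jb_t$. They form a polytope, each of whose vertices uses at most $kN$ summands for each $t$. Write the all-ones weight vector as a convex combination $\sum_lp_l\alpha^l$ of vertices. Step 3 gives a matrix $\kappa^l$ for each decomposition $(\alpha_j^lv_j)_j$. Then $\kappa(s|j)=\sum_lp_l\,\alpha_j^l\,\kappa^l(s|j)$ is the required stochastic matrix. □

We now define the two structures. Choose two strictly positive distributions on $\{1,\dots,N\}$ whose likelihood ratio takes $N$ distinct values. In both structures, player 2's signal $e$ follows the first distribution when $\varepsilon\in\mathcal E_0$, and the second otherwise. Given $(\varepsilon,e)$, player 1 receives $t_1$ with probability $b_{t_1}(e)$ under $S$, and $t_1'$ with probability $b'_{t_1'}(e)$ under $S'$. Any other players receive a constant signal. Both structures have full support, and parts 1 and 2 of the theorem hold.

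*$S$ is tighter than $S'$.* Take any game and any equilibrium under $S$. After drawing $(\varepsilon,e,t_1,a)$, draw a list $\mathbf e=(e_{\tilde\varepsilon})_{\tilde\varepsilon\in\mathcal E}$ as follows. Set $e_\varepsilon=e$. For each $\tilde\varepsilon\ne\varepsilon$, draw $e_{\tilde\varepsilon}$ independently from the conditional distribution of $e$ given $(\tilde\varepsilon,a,t_1)$. Use a fixed distribution if that conditioning event is null.

Given $(\varepsilon,a,t_1)$, the list has a product distribution that does not depend on $\varepsilon$. Hence $j=(a,t_1,\mathbf e)$ induces the same posterior about the state as $(a,t_1)$. The likelihood $v_j(\varepsilon,e)=\Pr(j|\varepsilon,e)$ is sparse, since it vanishes unless $e=e_\varepsilon$. Summing it over $a$ and $\mathbf e$ gives $Jb_{t_1}$.

Draw $t_1'$ from $\kappa(\cdot|j)$, with $\kappa$ from Lemma 5. Then $(\varepsilon,t_1',e)$ is distributed as under $S'$. Player 1's posterior given $(a,t_1')$ is an average of her posteriors given $(a,t_1)$, so she is obedient. The distribution of $(\varepsilon,e,a)$ is unchanged, so the other players are obedient too. Thus the conditional distribution of $a$ given $(\varepsilon,t_1',e)$ is an equilibrium under $S'$, with the same distribution of $(\varepsilon,a)$.

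*$S$ is not individually sufficient for $S'$.* Suppose that (2) holds, and let $e'$ be player 2's signal under $S'$. The function $\mu(e)=P(\mathcal E_0|e)$ is injective. By (2), $\mu(e')=\mathbb E[\mu(e)|e']$. The variables $\mu(e)$ and $\mu(e')$ have the same distribution, so
$$
\mathbb E\big[(\mu(e)-\mu(e'))^2\big]=\mathbb E[\mu(e)^2]-\mathbb E[\mu(e')^2]=0.
$$
Hence $e'=e$. Condition (2) for player 1 now gives $b_s'(e)=\sum_t\kappa_1(s|t)b_t(e)$, contradicting Lemma 5. □

### A.5 Proof of Theorem 3 and Corollary 1

For a finite-valued signal $X$, write $W_X(c)=\sum_x\max\{c_0\Pr(x|0),\,c_1\Pr(x|1)\}$. We use Blackwell's (1953) theorem for two states: $r$ is a garbling of $X$ if and only if $W_X(c)\ge W_R(c)$ for all $c\ge0$.

($\Leftarrow$) Take an equilibrium under $S$ and a profile $a$ that has positive probability. Let $K_i\subseteq\mathbb R_+^2$ be the convex cone generated by the vectors
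$$
\big(\Pr(a,t_i|0),\ \Pr(a,t_i|1)\big),\qquad t_i\in\mathcal T_i.
$$
By (1), every nonzero likelihood pair in $K_i$ induces a posterior at which $a_i$ is a best response to $a_{-i}$.

The cone $K=\bigcap_iK_i$ contains $p=(p_0,p_1):=(\Pr(a|0),\Pr(a|1))$. Write $p=p^-+p^+$, with $p^-$ on the flattest ray of $K$ and $p^+$ on the steepest. Doing this for every $a$ defines a signal $X$ with outcomes $(a,\pm)$ and likelihood pairs $p^\pm$.

Fix guessing rules and a profile $a$. Let $\alpha$ be the probability, in state 0, that $a$ is recommended and all players guess 0. Let $\beta$ be the probability, in state 1, that $a$ is recommended and all players guess 1. We claim that
$$
c_0\alpha+c_1\beta\le\max\{c_0p_0^-,\,c_1p_1^-\}+\max\{c_0p_0^+,\,c_1p_1^+\}.\tag{6}
$$
This is clear if $p_0=0$ or $p_1=0$. Otherwise, the flattest and steepest rays of $K$ are generated by $(1,\ell)$ and $(h,1)$ for some $\ell,h\ge0$, with $\ell p_0\le p_1$ and $hp_1\le p_0$.

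The flattest ray of $K$ is the flattest ray of some $K_i$. Add up that player's vectors over the signals at which she guesses 0. The sum has slope at least $\ell$ if it is nonzero. Its first coordinate is at least $\alpha$, and its second is at most $p_1-\beta$. Together with the symmetric argument for the steepest ray, this gives
$$
\ell\alpha+\beta\le p_1,\qquad\alpha+h\beta\le p_0.
$$
The point $(p_0^-,p_1^+)$ satisfies both constraints with equality. So the polygon that they define in $\mathbb R_+^2$ has its vertices among $(0,0)$, $(p_0,0)$, $(0,p_1)$, and $(p_0^-,p_1^+)$. Inequality (6) holds at each of these points, which proves the claim.

Summing (6) over $a$ gives $W_X\ge W_S\ge W_R$. We can therefore draw $r$ as a garbling of $X$. The likelihood pair of $(a,r)$ is then a nonnegative combination of $p^-$ and $p^+$, so it lies in $K$. Thus the conditional distribution of $a$ given $(\varepsilon,r)$ is an equilibrium under $R$, with the same distribution of $(\varepsilon,a)$.

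($\Rightarrow$) By continuity we may take $c_0,c_1>0$. Form a network with a source, a sink, nodes $(0,t)$ and $(1,t)$ for each signal profile, and a node $(i,t_i)$ for each individual signal. Its arcs are:

- from the source to $(0,t)$, with capacity $c_0\pi_{t|0}$;
- from $(0,t)$ to $(i,t_i)$ and from $(i,t_i)$ to $(1,t)$, for each $i$, with infinite capacity;
- from $(1,t)$ to the sink, with capacity $c_1\pi_{t|1}$.

Interpret the nodes $(i,t_i)$ on the source side of a cut as guesses of 0, and the others as guesses of 1. Given these guesses, the cheapest cut costs
$$
c_0P(\text{not all guess }0\mid0)+c_1P(\text{not all guess }1\mid1).
$$
By the max-flow min-cut theorem, there is a flow of value $c_0+c_1-W_S(c)$.

At $(\varepsilon,t)$, send the message $(i,t_i)$ with probability equal to the flow on the arc joining these two nodes, divided by $c_\varepsilon\pi_{t|\varepsilon}$. With the remaining probability, announce the state. For $m=(i,t_i)$, both $c_0\Pr(m|0)$ and $c_1\Pr(m|1)$ equal the flow through that node. Consequently,
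$$
W_m(c)=c_0+c_1-\sum_m\min\{c_0\Pr(m|0),\,c_1\Pr(m|1)\}=W_S(c).
$$

After the message $(i,t_i)$, player $i$'s own signal is public, so her posterior is $\Pr(\cdot|m)$. After an announcement of the state, every player's posterior is $\Pr(\cdot|m)$. By Lemma 1, there is a message under $R$ with the same marginal distribution for which the posterior given $(m,r)$ is this same belief, for every $r$. Then $(\varepsilon,m)$ has the same distribution as before, and $r$ is independent of $\varepsilon$ given $m$. So $r$ is a garbling of $m$, and $W_R(c)\le W_m(c)=W_S(c)$. □

For Corollary 1, every informative $R$ has $W_R(1,1)>1$, which gives necessity. Conversely, suppose that some guessing rules are unanimously right with probabilities $\alpha$ and $\beta$ in the two states, where $\alpha+\beta>1$. The binary public signal with these two accuracies is informative, and
$$
W_R(c)=\max\{c_0,\ c_1,\ c_0\alpha+c_1\beta\}\le W_S(c).\qquad\square
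$$

### A.6 Proof of Theorem 4

**Sufficiency in part 1.** Take a joint distribution of $(\varepsilon,t_U,t_U')$ that satisfies (2) for the players in $U$. Draw the informed players' signals under $S$ conditional on $(\varepsilon,t_U)$. Independently, draw their signals under $S'$ conditional on $(\varepsilon,t_U')$. Condition (2) still holds for $i\in U$, so the construction in Appendix A.1 keeps these players obedient.

Under either structure, an informed player is obedient if and only if $a_i$ is a best response to $a_{-i}$ at $\varepsilon_i$ whenever $(\varepsilon_i,a)$ has positive probability. This depends only on the distribution of $(\varepsilon,a)$, which the construction preserves.

**Necessity in part 1.** Suppose that $S$ is tighter than $S'$ over private-value games, and take $y=(\nu,t)$. By (Q2), under any $Q\in\mathcal Q$ the value of $\nu$ recorded in $y$ agrees with the value in $\varepsilon$. So $Q$ defines a joint distribution of $(\nu,t,t')$ with the correct marginals on $(\nu,t)$ and $(\nu,t')$.

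For each $i\in U$, let $\gamma_i$ be any vector of at most $k_i-1$ elements of $\Gamma_i$. Choose a vector $z_i$ of equally many orthonormal mean-zero functions of $\omega_i$. Use empty vectors for the informed players, and put
$$
\zeta=\sum_{i\in U}z_i^\top\gamma_i(y).
$$
By Assumption 1, $\mathbb E[z_i|y]=0$, $\mathbb E[\zeta|y]=0$, and $\mathbb E[z_i\zeta|y]=\gamma_i(y)$. Lemma 2 gives:

> ($\star$) For any vectors $\gamma_i$ of at most $k_i-1$ elements of $\Gamma_i$, some $Q\in\mathcal Q$ satisfies (5) for all $i\in U$.

If $k_i\ge|\mathcal T_i'|$ for every $i\in U$, Lemma 3 applies. It gives $Q(t_i'|\nu,t)=\kappa_i(t_i'|t_i)$ for all $i\in U$. Discard the informed players' signals, and redraw $\omega$ independently of $(\nu,t,t')$. The resulting distribution shows that $S_U$ is individually sufficient for $S_U'$.

**Sufficiency in part 2.** Suppose that $S_U$ and $S_U'$ are belief equivalent. Given $(\varepsilon,t_U)$, draw $t_U'$ from its conditional distribution under $S'$ given $\varepsilon$ and $x'=x(t_U)$. By Definition 4, the marginals are correct, and the conditional distribution of $t_i'$ depends only on $x_i(t_i)$. So $S_U$ is individually sufficient for $S_U'$. The reverse holds by symmetry, and part 1 gives equality of the identified sets.

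**Necessity in part 2.** Suppose that each structure is tighter than the other over private-value games. We may assume that $U$ is nonempty.

Call $L(\nu,x)$, with $x\in\mathbb R^U$, a *loss* if it is twice continuously differentiable in $x$ and all eigenvalues of its Hessian are bounded below by some $\lambda>0$. Consider the team problem of choosing real numbers $x_i(t_i)$, $i\in U$, to minimize $\mathbb E\,L(\nu,x(t))$. It has a unique solution, characterized by
$$
\mathbb E[\partial_iL(\nu,x(t))\mid t_i]=0,\qquad\forall i\in U,\ t_i.\tag{7}
$$
Let $V$ be its value. Let $x'$ and $V'$ be the solution and value under $S'$.

*Step 1: for every loss, $(\nu,x(t))$ and $(\nu,x'(t'))$ have the same distribution.* Put $\gamma_i(y)=\partial_iL(\nu,x(t))$, which belongs to $\Gamma_i$ by (7). Since $k_i\ge2$, statement ($\star$) applies. Under the resulting $Q$, strong convexity gives
$$
V'\ \ge\ V+\sum_{i\in U}\mathbb E_Q\big[\gamma_i(y)\,\big(x_i'(t_i')-x_i(t_i)\big)\big]+\frac\lambda2\,\mathbb E_Q\|x'(t')-x(t)\|^2.
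$$
The middle term vanishes by (5) and (7), so $V'\ge V$. Exchanging the two structures gives $V\ge V'$. Hence $x'(t')=x(t)$ with $Q$-probability one.

*Step 2: for some loss, $x$ and $x'$ are labels as in Definition 4.* Choose a loss that maximizes $\sum_{i\in U}|x_i(\mathcal T_i)|$, the total number of distinct values used by the solution. By Step 1, it also maximizes this number under $S'$.

Fix $i\in U$. Let $g(\nu,x)$ be any function on the finite support of $(\nu,x(t))$ with $\mathbb E[g|x_i]=0$. Choose $\varphi(\nu,x)$, smooth and compactly supported in $x$, such that at every point of that support
$$
\partial_i\varphi=g,\qquad\partial_j\varphi=0\quad(j\ne i).
$$
For small $\delta>0$, the function $L+\delta\varphi$ is a loss. Its solution $x^\delta$ tends to $x$ as $\delta\to0$, since $L$ is strongly convex and $\varphi$ is bounded.

For small $\delta$, each $x_j^\delta$ therefore distinguishes all signals that $x_j$ distinguishes. By maximality, it distinguishes no others. So $x^\delta$ lies in the linear space of strategy profiles that are constant on the level sets of the $x_j$.

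On this space, $x$ satisfies the first-order conditions for $L+\delta\varphi$, by (7) and $\mathbb E[g|x_i]=0$. Strict convexity gives $x^\delta=x$. Subtracting (7) from the corresponding condition for $L+\delta\varphi$ yields $\mathbb E[g|t_i]=0$.

Apply this with $g$ equal to the indicator of a support point minus its conditional probability given $x_i$. It follows that $t_i$ is independent of $(\nu,x_{-i})$ given $x_i$. The same argument applies under $S'$. Since $\omega$ is independent of $\nu$ and the signals, both conditions of Definition 4 hold. □
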